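# k-median and k-means by one argument

Claude

*Autonomous unpublished manuscript*

## 1 Problem

We observe a tensor from the degree-corrected block model

$$\mathcal A=\mathcal X+\mathcal E\in\mathbb R^{p\times\cdots\times p},\qquad \mathcal X_{j_1,\dots,j_K}=\theta_{j_1}\cdots\theta_{j_K}\,\mathcal S_{z_{j_1},\dots,z_{j_K}},$$

where $K\ge2$, $2\le r\le p$, $z\in[r]^p$ and $\theta_j\ge0$. The entries $\epsilon$ of $\mathcal E$ are independent and centered, with $\mathbb Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all real $t$. Bernoulli data satisfy this with $\sigma=1/2$.

Hu's note [1] bounds the loss

$$L(\hat z)=\min_{\pi}\sum_{j:\,\hat z_j\ne\pi(z_j)}\theta_j\qquad(\pi\text{ a permutation of }[r])$$

for weighted k-median and k-means, using three lemmas that it does not prove. We give a short proof that includes the tensor estimation step. Beyond linear algebra, it uses only the volume bound for nets and scalar tail bounds.

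**Parameters.** Let $\mathcal M_k$ be the mode-$k$ unfolding, $S_a$ the $a$-th row of $\mathcal M_1(\mathcal S)$, and $p_a$ the size of cluster $a$. We assume the conditions used in [1]: for some $\beta\ge1$, $0\le\delta<1$ and $\alpha_1>0$,

$$\frac p{\beta r}\le p_a\le\frac{\beta p}r,\qquad \Big|\frac1{p_a}\sum_{j:z_j=a}\theta_j-1\Big|\le\delta,\qquad \|S_a\|_2\ge r^{(K-1)/2}\alpha_1. \tag{1}$$

For $q\in\{1,2\}$, $\|\cdot\|_q$ is the entrywise norm, so $\|\cdot\|_2=\|\cdot\|_F$. The separation, written $\Delta_{\min}$ in [1], is

$$\Delta_q=\min_{a\ne b}\left\|\frac{S_a}{\|S_a\|_q}-\frac{S_b}{\|S_b\|_q}\right\|_q>0.$$

The constants $C$ and those in $\lesssim$ depend only on $K,\beta,\delta$.

**Two-step estimate.** For symmetric $G$, let $\operatorname{top}(G)$ be the orthogonal projection onto eigenvectors of its $r$ algebraically largest eigenvalues, with ties broken arbitrarily. Put $A_k=\mathcal M_k(\mathcal A)$ and

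$$P_k=\operatorname{top}(A_kA_k^T-D_k),\qquad A_k'=\mathcal M_k(\mathcal A\times_{l\ne k}P_l),\qquad Q_k=\operatorname{top}(A_k'A_k'^T),$$

$$\hat{\mathcal X}=\mathcal A\times_1Q_1\cdots\times_KQ_K.$$

The note leaves its projections $Q_k=\hat U_k\hat U_k^T$ undefined. We treat two cases.

- **(E) Equal noise variances.** Take $D_k=0$. This is the estimator of Han, Luo, Wang and Zhang [2], whose error bound the note uses.
- **(U) Arbitrary unknown variances.** Let $h=\lceil K/2\rceil-1$. Reshape row $j$ of $A_k$ into a $p^h\times p^{\lfloor K/2\rfloor}$ matrix by grouping its first $h$ indices. Take $D_k$ diagonal, with $(D_k)_{jj}$ the squared Frobenius distance from this matrix to the matrices of rank at most $r^h$. One SVD computes this distance.

With unequal variances and $D_k=0$, the conclusion can fail (Remark 2).

**Clustering.** Let $X_j$ and $\hat X_j$ be the rows of $X=\mathcal M_1(\mathcal X)$ and $\hat X=\mathcal M_1(\hat{\mathcal X})$. As in Sections 2 and 3 of [1], normalize by $\hat X_j^s=\hat X_j/\|\hat X_j\|_q$. A zero row stays zero. Given $M\ge1$, take any labels $\hat z\in[r]^p$ and centers $\hat x_1,\dots,\hat x_r$ with

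$$\sum_j\|\hat X_j\|_q^q\,\|\hat X_j^s-\hat x_{\hat z_j}\|_q^q\le M\min_{x',z'}\sum_j\|\hat X_j\|_q^q\,\|\hat X_j^s-x'_{z'_j}\|_q^q. \tag{2}$$

This is k-median for $q=1$ and k-means for $q=2$.

**Theorem 1** (Error of both procedures). *Under the assumptions above, set*

$$R=rp^{K/2}+r^K\ \text{ in case (E)},\qquad R=rp^{K/2}+r^{\lceil K/2\rceil}p^{\lfloor K/2\rfloor}\ \text{ in case (U)}.$$

*In either case, with probability at least $1-Ce^{-p}$, every solution of (2) satisfies*

$$\text{k-median:}\quad L(\hat z)\lesssim\frac{M\sigma\,r^{(K-1)/2}\sqrt R}{p^{K/2-1}\alpha_1\Delta_1}\lesssim\frac{M\sigma\,r^{K-1/2}}{p^{K/4-1}\alpha_1\Delta_1},$$

$$\text{k-means:}\quad L(\hat z)\lesssim\frac{\sqrt M\,\sigma\sqrt R}{p^{K/2-1}\alpha_1\Delta_2}\lesssim\frac{\sqrt M\,\sigma\,r^{K/2}}{p^{K/4-1}\alpha_1\Delta_2}.$$

The right-hand bounds follow from $R\le2r^Kp^{K/2}$. They are the two conclusions of [1] with the suppressed parameters restored. The k-means bound no longer requires bounded $\theta_{\max}$ (Remark 1).

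The theorem follows from two lemmas.

**Lemma 1** (Tensor estimation). *In cases (E) and (U), $\|\hat{\mathcal X}-\mathcal X\|_F\lesssim\sigma\sqrt R$ with probability at least $1-Ce^{-p}$.*

**Lemma 2** (From estimation to clustering). *Let*

$$w_q=\min_a\sum_{j:z_j=a}\theta_j^q,\qquad \gamma=\tfrac14\,w_q^{(K-1)/q}\,r^{(K-1)/2}\alpha_1\Delta_q,\qquad \rho=\beta^2\frac{1+\delta}{1-\delta}.$$

*For any matrix $\hat X$, every solution of (2) satisfies*

$$L(\hat z)\le3(1+\rho)M^{1/q}\,p^{1-1/q}\,\gamma^{-1}\|\hat X-X\|_q.$$

We prove Lemma 2 now and Lemma 1 in Section 4. The idea is to read (2) as fitting the unnormalized rows by $r$ rays from the origin. No ray can pass close to two different true clusters.

*Proof of Lemma 2.* Write $\|\cdot\|=\|\cdot\|_q$. For any vector $v$, unit vector $u$ and $t\ge0$,

$$\big\|v-\|v\|u\big\|\le\|v-tu\|+\big|t-\|v\|\big|\le2\|v-tu\|. \tag{3}$$

1. **The true rays are separated.** We have $X_j=\theta_j\mu_{z_j}$, where $\mu_a$ has entries $\theta_{j_2}\cdots\theta_{j_K}\mathcal S_{a,z_{j_2},\dots,z_{j_K}}$. Let $a\ne b$ and $t\ge0$. Summing over blocks, then using (3) and $\|S_a\|\ge\|S_a\|_2$, gives
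$$\|\mu_a-t\mu_b\|\ge w_q^{(K-1)/q}\|S_a-tS_b\|\ge\tfrac12w_q^{(K-1)/q}\|S_a\|\Delta_q\ge2\gamma. \tag{4}$$
In particular, $\mu_a\ne0$.

2. **The fitted rows are close to the true rows.** Let $Y$ have rows $Y_j=\|\hat X_j\|\hat x_{\hat z_j}$. The left side of (2) equals $\|\hat X-Y\|^q$. On the right, choose $z'=z$ and $x_a'=\mu_a/\|\mu_a\|$. By (3), the $j$-th term is at most $2^q\|\hat X_j-X_j\|^q$. Hence
$$\|Y-X\|\le(2M^{1/q}+1)\|\hat X-X\|\le3M^{1/q}\|\hat X-X\|.$$

3. **A fitted ray serves only one cluster.** Call $j$ *good* if $\|Y_j-X_j\|<\gamma\theta_j$, and *bad* otherwise. The total $\theta$-weight $B$ of the bad nodes satisfies
$$\gamma B\le\sum_j\|Y_j-X_j\|\le p^{1-1/q}\|Y-X\|.$$
Suppose $i,j$ are good and $\hat z_i=\hat z_j$. Then $Y_i/\theta_i$ and $Y_j/\theta_j$ are nonnegative multiples of one center. Exchanging $i$ and $j$ if necessary, we have $Y_i/\theta_i=tY_j/\theta_j$ with $t\in[0,1]$. The triangle inequality gives $\|\mu_{z_i}-t\mu_{z_j}\|<2\gamma$, so $z_i=z_j$ by (4).

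4. **Match the labels.** Let $n_0,n_1,n_2$ count the true clusters whose good nodes use no label, one label, and at least two labels. By step 3, these label sets are disjoint. Thus $n_1+2n_2\le r=n_0+n_1+n_2$, which gives $n_2\le n_0$.

   Choose $\pi$ to send each one-label cluster to its label. Every misclassified good node then lies in one of the $n_2$ clusters. By (1), cluster weights differ by a factor of at most $\rho$, and the $n_0$ clusters consist entirely of bad nodes. Therefore $L(\hat z)\le(1+\rho)B$. Steps 2 and 3 bound $B$ as required. ∎

## 2 k-median

Take $q=1$.

1. By (1), $w_1\ge(1-\delta)p/(\beta r)$. Hence $\gamma\gtrsim p^{K-1}r^{-(K-1)/2}\alpha_1\Delta_1$.

2. Since $\|\hat X-X\|_1\le p^{K/2}\|\hat X-X\|_F$, Lemma 2 gives
$$L(\hat z)\lesssim\frac{Mr^{(K-1)/2}}{p^{K/2-1}\alpha_1\Delta_1}\|\hat{\mathcal X}-\mathcal X\|_F.$$
Lemma 1 now gives the first part of Theorem 1.

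## 3 k-means

Take $q=2$.

1. By (1) and Cauchy–Schwarz, $w_2\ge(1-\delta)^2p/(\beta r)$. Hence $\gamma\gtrsim p^{(K-1)/2}\alpha_1\Delta_2$.

2. Lemma 2 gives
$$L(\hat z)\lesssim\frac{\sqrt M}{p^{K/2-1}\alpha_1\Delta_2}\|\hat{\mathcal X}-\mathcal X\|_F.$$
Lemma 1 now gives the second part of Theorem 1.

## 4 Two-step estimate

We prove Lemma 1 by applying one trace inequality to both steps of the estimator.

Call a tensor *low rank* if each of its $K$ unfoldings has rank at most $r$. The tensor $\mathcal X$ is low rank, and mode products preserve this property. Put $E_k=\mathcal M_k(\mathcal E)$ and

$$\eta=\sup_{\mathcal T\text{ low rank},\ \|\mathcal T\|_F\le1}|\langle\mathcal E,\mathcal T\rangle|,\qquad \tau=\max_k\min_{\nu\in\mathbb R}\|E_kE_k^T-D_k-\nu I\|_{\rm op}.$$

For any rank-$r$ orthogonal projections $\Pi_l$ and any set $J$ of modes,

$$\|\mathcal E\times_1\Pi_1\cdots\times_K\Pi_K\|_F\le\eta,\qquad \|\mathcal X-\mathcal X\times_{l\in J}\Pi_l\|_F\le\sum_{l\in J}\|\mathcal X\times_l(I-\Pi_l)\|_F. \tag{5}$$

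The first bound holds because the projected noise $\mathcal T$ is low rank and $\|\mathcal T\|_F^2=\langle\mathcal E,\mathcal T\rangle$. The second follows by inserting the projections one at a time.

1. **The trace inequality.** Let $P=\operatorname{top}(G)$, where $G=(F+N)(F+N)^T-D$ and $\operatorname{rank}F\le r$. Choose a rank-$r$ orthogonal projection $\Pi$ with $\Pi F=F$. Since $P$ maximizes $\operatorname{tr}(PG)$ among rank-$r$ orthogonal projections, $\operatorname{tr}[(P-\Pi)G]\ge0$. Expanding with $(P-\Pi)F=-(I-P)F$ gives
$$\|(I-P)F\|_F^2\le-2\langle(I-P)F,N\rangle+\operatorname{tr}[(P-\Pi)(NN^T-D)]. \tag{6}$$

2. **First projections.** Apply (6) with $F=\mathcal M_k(\mathcal X)$, $N=E_k$ and $D=D_k$. Let $d=\|\mathcal X\times_k(I-P_k)\|_F$. This residual tensor is low rank, so the first term on the right is at most $2\eta d$. Since $\operatorname{tr}(P-\Pi)=0$, we may subtract $\nu I$ inside the second term, which is therefore at most $2r\tau$. Thus $d^2\le2\eta d+2r\tau$, and
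$$\|\mathcal X\times_k(I-P_k)\|_F\le2\eta+\sqrt{2r\tau}.$$

3. **Second projections.** Let $\mathcal X'=\mathcal X\times_{l\ne k}P_l$ and $\mathcal E'=\mathcal E\times_{l\ne k}P_l$. Apply (6) to their mode-$k$ unfoldings, with $D=0$ and $P=Q_k$.

   The residual $\mathcal Z=\mathcal X'\times_k(I-Q_k)$ is low rank and is fixed by $P_l$ in each mode $l\ne k$. Hence $|\langle\mathcal Z,\mathcal E'\rangle|=|\langle\mathcal Z,\mathcal E\rangle|\le\eta\|\mathcal Z\|_F$. The trace term is at most $\|\mathcal E'\times_kQ_k\|_F^2\le\eta^2$, by (5). It follows that $\|\mathcal Z\|_F\le3\eta$. By (5) and step 2,
$$\|\mathcal X\times_k(I-Q_k)\|_F\le\|\mathcal X-\mathcal X'\|_F+3\eta\lesssim\eta+\sqrt{r\tau}.$$
Using both parts of (5) once more,
$$\|\hat{\mathcal X}-\mathcal X\|_F\le\eta+\sum_k\|\mathcal X\times_k(I-Q_k)\|_F\lesssim\eta+\sqrt{r\tau}. \tag{7}$$

   This bound is deterministic. It remains to estimate $\eta$ and $\tau$. We use the fact that the unit ball of an $n$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^n$.

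4. **Bounding $\eta$.** Let $\mathcal T(v_1,\dots,v_m)$ be multilinear on $m\le K+1$ normed spaces of total dimension $n$, with $\|\mathcal T\|_F\le\prod_i\|v_i\|$. Take a $1/(2m)$-net of each unit ball. Replacing the arguments one at a time shows that the supremum of $|\langle\mathcal E,\mathcal T\rangle|$ over the balls is at most twice its maximum over the nets. There are at most $(1+4m)^n$ tuples of net points, and at each one $\mathbb P(|\langle\mathcal E,\mathcal T\rangle|>\sigma s)\le2e^{-s^2/2}$. So, with probability at least $1-2e^{-2p}$,
$$\sup_{\|v_i\|\le1}|\langle\mathcal E,\mathcal T(v_1,\dots,v_m)\rangle|^2\lesssim\sigma^2(n+p). \tag{8}$$
Every low-rank tensor of norm at most 1 has the form $\mathcal G\times_1U_1\cdots\times_KU_K$, with $U_k\in\mathbb R^{p\times r}$, $\|U_k\|_{\rm op}\le1$ and $\|\mathcal G\|_F\le1$. Thus (8) gives $\eta^2\lesssim\sigma^2(pr+r^K)\lesssim\sigma^2R$.

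5. **Bounding $\tau$ in case (E).** In either case, let $W_k=E_kE_k^T-\mathbb E[E_kE_k^T]$. For fixed $\|u\|_2\le1$, the $n=p^{K-1}$ coordinates $\xi_i$ of $u^TE_k$ are independent and sub-Gaussian with parameter $\sigma^2$. For such variables, Bernstein's inequality [3, Lemma 2.7.6 and Theorem 2.8.1] states that
$$\mathbb P\Big(\Big|\sum_i(\xi_i^2-\mathbb E\xi_i^2)\Big|>C\sigma^2(\sqrt{ns}+s)\Big)\le2e^{-s}.$$
The sum is $u^TW_ku$, and $\|W_k\|_{\rm op}\le2\max_u|u^TW_ku|$ over a $1/4$-net of size at most $9^p$. Taking $s=4p$ gives
$$\max_k\|W_k\|_{\rm op}\lesssim\sigma^2p^{K/2} \tag{9}$$
with probability at least $1-2Ke^{-p}$. In case (E), $\mathbb E[E_kE_k^T]$ is a multiple of $I$, so $r\tau\lesssim\sigma^2R$.

6. **Bounding $\tau$ in case (U).** Write the reshaped row $j$ of $A_k$ as signal plus noise, $F+N$. Every row of $F$ is a multiple of one of $r^h$ vectors, so $\operatorname{rank}F\le r^h$. The best approximation of rank at most $r^h$ is therefore $F+H$ with $\operatorname{rank}H\le2r^h$. Since $\langle N,H\rangle\le\sqrt{2r^h}\,\|N\|_{\rm op}\|H\|_F$, completing the square gives
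$$\|N\|_F^2\ge(D_k)_{jj}=\|N-H\|_F^2\ge\|N\|_F^2-2r^h\|N\|_{\rm op}^2.$$
Apply (8) to the bilinear form $u^TNv$. With probability at least $1-2Kpe^{-2p}$, we get $\|N\|_{\rm op}^2\lesssim\sigma^2p^{\lfloor K/2\rfloor}$ for all $j,k$.

   Now $(E_kE_k^T)_{jj}=\|N\|_F^2$, and $E_kE_k^T$ agrees with $W_k$ off the diagonal. Hence
$$\|E_kE_k^T-D_k\|_{\rm op}\le2\|W_k\|_{\rm op}+C\sigma^2r^hp^{\lfloor K/2\rfloor}.$$
By (9), $r\tau\lesssim\sigma^2R$ in this case too.

Substituting these bounds into (7) proves Lemma 1, and with it Theorem 1. ∎

**Remark 1** (Comparison with the note). The note compares normalized true rows, which requires both upper and lower estimates of their norms. The distance to a ray in (4) requires only a lower bound on the degree sums. This is why one argument handles both norms and why $\theta_{\max}$ disappears.

The last display of [1] has $\theta_{\max}^{K-1}$ in the denominator, although its preceding line puts this factor in the numerator. The two versions agree up to constants for bounded $\theta_{\max}$, which the note requires. Theorem 1 covers that case and implies the numerator version in general.

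The note's estimation lemma has $rp^{K/2}+pr^2+r^K$ in place of $R$. Our Lemma 1 is at least as strong in case (E), and in case (U) for $K\le3$. In case (U) with $K\ge4$, this intermediate bound can have a larger power of $r$, but the note's two final bounds still follow.

**Remark 2** (Unequal variances need a correction). Take $K=r=3$, equal cluster sizes and $\theta\equiv1$. Let $\mathcal S_{aaa}=p^{-5/8}$, with all other core entries zero. Put standard Gaussian noise on block $(3,3,3)$ and none elsewhere, and use $D_k=0$.

Then $A_kA_k^T$ is block diagonal, and its first two blocks have norm at most $p^{7/4}$. By (9), with probability tending to one, all eigenvalues of its third block are of order $p^2$. So every $P_k$ is supported on the third cluster, and every $Q_k$ may be taken there too.

The rows of $\hat X$ in the first two clusters now vanish, and an exact minimizer in (2) may give them all the same label. Its loss is at least $p/3$, whereas both claimed bounds are $O(p^{7/8})$.

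**Remark 3** (Earlier work). Weighted k-median on a low-rank estimate is due to Gao, Ma, Zhang and Zhou [4]; see also Chen, Li and Xu [5]. The label count in step 4 of Lemma 2 comes from that line of work. Inequality (3) is a form of the standard normalization inequality, which is Lemma 3 of [1]. Testing the objective at the true labels is also standard [6]. Hu and Wang [7] later developed the tensor k-means procedure.

The gap-free estimation bound for equal variances is due to [2]. Trace comparisons like (6) are familiar in PCA [8], the telescoping in (5) is the usual HOSVD argument [9], and net bounds like the one for $\eta$ appear in [10]. Other diagonal corrections for tensor block models are given in [11, 12], and nearly square unfoldings are used for Bernoulli data in the journal version of [7].

The simplifications offered here are the ray argument and the use of (6) for both projections, which needs no singular subspace perturbation theory. The residual correction in (U) extends the same proof to unequal variances.
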